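\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{lm}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{The optimal cost of infinity norm bounds\\ for the inverse of Nekrasov matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An upper bound for $\|A^{-1}\|_\infty$ has degree $p$ if it overestimates by a factor of at most $K\kappa(A)^{p-1}$, where $\kappa$ is the condition number and $K$ may depend on $p$ and on the order $n$, but not on the entries. We prove that for Nekrasov matrices and $1\le p\le n$, the least worst-case cost of a guaranteed bound of degree $p$, in exact real arithmetic, is $n^2+p(n/p)^\omega$ up to a factor $n^{o(1)}$. Here $\omega$ is the exponent of matrix multiplication. An explicit block bound attains this cost. The lower bound holds even for bounds with arbitrarily many free parameters whose best values are supplied at no cost. With such parameters the same formula holds for all $H$-matrices, whereas for positive definite matrices every finite bound costs $\Omega(n^\omega)$.
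\end{abstract}

\section{Introduction}

The following notation is used:\\
$N:=\{1,\ldots,n\}$, where $n\ge2$; $I$ for the identity matrix; $e$ for the vector of ones;\\
$\|\cdot\|$ for the infinity norm, and $\kappa(A):=\|A\|\,\|A^{-1}\|$;\\
$D$, $-L$, $-U$ for the diagonal, strictly lower and strictly upper parts of $A\in\mathbb C^{n,n}$;\\
$\langle A\rangle:=|D|-|L|-|U|$ for the comparison matrix;\\
$A_{ST}$ for the submatrix with rows in $S$ and columns in $T$;\\
$\omega\in[2,3]$ for the exponent of matrix multiplication, which is the same over $\mathbb R$ and $\mathbb C$.\\
If $D$ is nonsingular, we put, for $i=1,\ldots,n$,
$$h_i(A):=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}h_j(A)+\sum_{j>i}|a_{ij}|,\qquad
z_i(A):=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}z_j(A)+1 .$$

\begin{definition}
A matrix $A\in\mathbb C^{n,n}$ is strictly diagonally dominant (SDD) if $\langle A\rangle e>0$, a Nekrasov matrix if $|a_{ii}|>h_i(A)$ for all $i\in N$, and an $H$-matrix if $\langle A\rangle v>0$ for some vector $v>0$.
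\end{definition}

Each of these classes is contained in the next one. Every unit lower triangular matrix is a Nekrasov matrix, since all its $h_i$ vanish.

Starting from Varah's bound for SDD matrices \cite{Varah}, Cvetkovi\'c, Dai, Doroslova\v cki and Li \cite{CDDL} proved two bounds for Nekrasov matrices. One of them is
\begin{equation}\label{old}
\|A^{-1}\|\le\frac{\max_i z_i(A)}{\min_i\,(|a_{ii}|-h_i(A))}.
\end{equation}
Both take $O(n^2)$ operations. They were sharpened in \cite{Kol}, and there are variants with a free parameter, which may be a permutation \cite{CDDL}, a subset of $N$ \cite{CKD}, a number \cite{LPGL} or a scaling \cite{OP}. Behind this work lies a general question: how accurate can a bound of a given cost be? To make it precise, we need a definition that covers all such formulas, together with their parameters.

\begin{definition}\label{scheme}
A system of cost $\ell$ is a list of equations $a_sb_s=c_s$, $s=1,\ldots,\ell$, where $a_s,b_s,c_s$ are real affine functions of real unknowns. A scheme of cost $\ell$ is a finite set of such systems, whose unknowns are the real and imaginary parts of the entries of $A$, a number $\beta$, and any number of auxiliary unknowns. It certifies $\beta$ for $A$ if one of the systems has a solution with these values of $A$ and $\beta$.

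It is a scheme for a class $\mathcal C$ of nonsingular $n\times n$ matrices if every $A\in\mathcal C$ has a certified $\beta$, and every such $\beta$ satisfies $\beta\ge\|A^{-1}\|$. It has degree $p$ if, for some constant $K$, every $A\in\mathcal C$ has a certified $\beta$ with
$$\beta\le K\,\kappa(A)^{p-1}\,\|A^{-1}\| .$$
\end{definition}

A program that makes at most $\ell$ multiplications, divisions, square roots and sign tests gives a scheme of cost $2\ell+1$, with one system for each path through the program. Indeed, $w=u/v$ is expressed by $vv'=1$, $uv'=w$; the root $w=\sqrt u$ by $w^2=u$, $s^2=w$; the outcome $u>0$ by $s^2=v$, $uv=1$; and the outcome $u=0$, like the output, by one linear equation. Moduli and maxima reduce to these operations. Real parameters are auxiliary unknowns, and discrete parameters only enlarge the set of systems. Thus we charge for checking that the parameters are admissible and for evaluating the bound, but not for finding them.

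A bound for Nekrasov matrices that depends only on the moduli $|a_{ij}|$, as all those above do, has degree at least $n/4$ for even $n\ge 4$ (Section 4). We will determine the least cost of every degree $p\le n$, up to a factor $n^{o(1)}$.

The closest earlier results are the following. Demmel, Diament and Malajovich \cite{DDM} showed that coarse estimation of $\|A^{-1}\|$ for triangular $A$ is at least as hard as testing whether a matrix product is zero, in models that do not include the real numbers. They conjectured that this test is as hard as matrix multiplication. Chen \cite{Chen} proved that a deterministic real decision tree for $XY=Z$ costs at least a constant times the border rank of matrix multiplication; see \cite{BKL} for earlier work on real test complexity. Andrews \cite{And} proved a bound of the same kind for polynomials that vanish on matrices of low rank. The end point $p=1$ of our lower bound is the real-arithmetic form of what was expected in \cite{DDM}. The subject here is the whole dependence on $p$, from above and from below, and the fact that free parameters do not change it.

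We need one result from algebraic complexity. Let $\langle a,b,c\rangle$ be the bilinear map that multiplies an $a\times b$ by a $b\times c$ matrix, and let $\langle r\rangle$ be the direct sum of $r$ scalar multiplications. A restriction of a bilinear map is obtained by composing it with linear maps in the two arguments and in the value. The maps of rank at most $r$ are the restrictions of $\langle r\rangle$.

\begin{theorem}[Strassen \cite{S87,S88}]\label{spec}
There is a nonnegative function $\Phi$ on complex bilinear maps which is additive under direct sums, satisfies $\Phi(f)\le\Phi(f')$ whenever $f$ is a limit of restrictions of $f'$, and has the values
$$\Phi(\langle r\rangle)=r,\qquad \Phi(\langle a,b,c\rangle)=a^{\alpha_1}b^{\alpha_2}c^{\alpha_3},$$
where $0\le\alpha_i\le1$ and $\alpha_1+\alpha_2+\alpha_3=\omega$.
\end{theorem}

Such a $\Phi$ is a point of the asymptotic spectrum at which $\langle2,2,2\rangle$ takes its largest value. After a cyclic permutation of the three tensor factors we may, and will, assume that $\alpha_2$ is the largest exponent, so that $\alpha_2\ge2/3$. We apply $\Phi$ to real maps by complexifying them.

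\section{New estimations}

Our main result is the following.

\begin{theorem}\label{main}
Let $\mathcal C$ be a class of $n\times n$ $H$-matrices that contains all real unit lower triangular matrices, and let $1\le p\le n$ be an integer. The least cost $\ell$ of a scheme of degree $p$ for $\mathcal C$ satisfies
\begin{equation}\label{curve}
c\left(n^2+p\,(n/p)^{\omega}\right)\le \ell\le c_\varepsilon\left(n^2+p\,(n/p)^{\omega+\varepsilon}\right)
\end{equation}
for every $\varepsilon>0$. Here $c>0$ is absolute and $c_\varepsilon$ depends only on $\varepsilon$. For complex Nekrasov matrices the upper bound is attained by a deterministic program without free parameters, with all its operations counted.
\end{theorem}

In particular, the infimum of the numbers $\theta\ge0$ for which degree $O(n^\theta)$ is available at the cost $O(n^2)$ of (\ref{old}) is exactly
$$\frac{\omega-2}{\omega-1}.$$
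With the bound $\omega\le9/4$ of the preprint \cite{OAI}, this is at most $1/5$.

The theorem concerns exact arithmetic, a cost that does not depend on the entries, and bounds that never fail. It says nothing about randomized estimators such as \cite{Dix}, and its lower bound uses matrices of unbounded condition number.

The upper bound comes from the next theorem. To apply it to a Nekrasov matrix, take
\begin{equation}\label{v}
v_i:=\frac{h_i(A)+t\,z_i(A)}{|a_{ii}|},\qquad t:=\min_{i\in N}\frac{|a_{ii}|-h_i(A)}{z_i(A)}
\end{equation}
(compare \cite{Kol,OP}). Then $0<v\le e$ and $(|D|-|L|)v=|U|e+te$, so $\langle A\rangle v=|U|(e-v)+te>0$.

\begin{theorem}\label{block}
Let $A\in\mathbb C^{n,n}$ and $v>0$ satisfy $\langle A\rangle v>0$, and renumber the indices so that $v_1\le\cdots\le v_n$. Put
$$V:={\rm diag}(v),\qquad B:=D^{-1}A,\qquad M:=V^{-1}BV,\qquad a:=\|B\|.$$
Split $N$ into $q$ consecutive intervals, and let $B_1,\ldots,B_q$ be the corresponding diagonal blocks of $B$. Then, for every $g\ge\|M^{-1}\|$,
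\begin{equation}\label{new}
\|A^{-1}\|\le\beta_q:=\frac{\|D^{-1}\|}{a}\left(\prod_{i=1}^q\Big(1+a(1+2ag)\|B_i^{-1}\|\Big)-1\right).
\end{equation}
In $O(n^2)$ operations one can compute such a $g$ for which
\begin{equation}\label{acc}
\beta_q\le2\left(n^{25n}\kappa(A)^6\right)^q\|A^{-1}\|.
\end{equation}
If $A$ is unit lower triangular, then (\ref{new}) holds in the original numbering with $g=0$, and in that case $\|A\|\beta_q\le(1+\kappa(A))^q$.
\end{theorem}

The triangular case is the familiar block form of the comparison matrix bound (see \cite{Hig,Rob}). In general there are two further difficulties. The diagonal blocks must not be much worse conditioned than $A$, which is the purpose of the renumbering. Also, $g$ must take the signs of the entries into account. We prepare the proof with two lemmas on SDD matrices, the first of which is standard.

If $Y$ and $Y_{SS}$ are nonsingular and $S'=N\setminus S$, then
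\begin{equation}\label{sub}
(Y_{SS})^{-1}=(Y^{-1})_{SS}+(Y_{SS})^{-1}Y_{SS'}\,(Y^{-1})_{S'S}.
\end{equation}
From now on $Y_{SS}^{-1}$ means $(Y_{SS})^{-1}$.

\begin{lm}\label{sdd}
Let $M$ be SDD with unit diagonal, and let $S,T\subset N$ be disjoint. Then $\|M_{SS}^{-1}M_{ST}\|\le1$ and $\|M_{SS}^{-1}\|\le2\|M^{-1}\|$. Moreover, $|(M^{-1})_{ij}|\le|(M^{-1})_{jj}|$ and $|(M^{-1})_{jj}|\ge1/2$ for all $i,j$.
\end{lm}

{\em Proof:} Suppose that $M_{SS}y=M_{ST}x$, $\|x\|\le1$ and $|y_i|=\|y\|>1$. Row $i$ gives $|y_i|\le\sum_{j\ne i}|m_{ij}|\,|y_i|<|y_i|$, a contradiction. This proves the first inequality, and the second follows from (\ref{sub}). The third is the first one with $T=\{j\}$, $S=N\setminus\{j\}$, applied to column $j$ of $MM^{-1}=I$. The entry $(j,j)$ of that identity then gives the fourth. $\Box$

\medskip
The next proof contracts cycles as in the algorithm for optimum branchings \cite{Edm} and in the hierarchy of cycles of a metastable Markov chain \cite{FW}. We also keep track of the phases.

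\begin{lm}\label{cluster}
Let $M\in\mathbb C^{n,n}$ be SDD with unit diagonal, and let $\gamma:=\|M^{-1}\|$. In $O(n^2)$ operations one can compute $g$ with $\gamma\le g\le n^{20n}\gamma^2$.
\end{lm}

{\em Proof:} For $j\ne l$ write $m_{jl}=-w_{jl}\sigma_{jl}$ with $w_{jl}\ge0$ and $|\sigma_{jl}|=1$. Put $w_{jj}:=0$ and $W:=[w_{jl}]_{j,l\in N}$. Add an index $0$, with $w_{j0}:=1-\sum_{l\in N}w_{jl}>0$, and put $\sigma_{jj}=\sigma_{j0}:=1$. Sums over $l\notin C$ include $l=0$. Let $\rho:=n^{2n}$.

{\em The procedure.} We maintain a partition of $N$ into clusters, weights $\mu_j>0$ and phases $\varphi_j$ with $|\varphi_j|=1$. Call $\mu_jw_{jl}$ the flux of the pair $(j,l)$. Every cluster $C$ will satisfy
\begin{equation}\label{flux}
\sum_{j\in C,\;l\notin C}\mu_jw_{jl}=1 .
\end{equation}
We start with singletons and $\mu_j=\varphi_j=1$. When a cluster $C$ is formed, we compute
$$m(C):=\sum_{j\in C}\mu_j,\qquad F(C):=\sum_{j,l\in C}\mu_jw_{jl}|\varphi_j-\sigma_{jl}\varphi_l|^2 .$$
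The cluster is active if $F(C)\le1$. For an active cluster we choose an arrow, that is, a pair $(j,l)$ with $j\in C$, $l\notin C$ and flux at least $n^{-2}$.

Suppose that active clusters $C_1,\ldots,C_r$ form a cycle: the arrow of $C_s$ ends in $C_{s+1}$, where $C_{r+1}=C_1$. We then merge them. The phases in each of $C_2,\ldots,C_r$ are multiplied by a constant, so that $\varphi_j=\sigma_{jl}\varphi_l$ on the arrows of $C_1,\ldots,C_{r-1}$. These $r-1$ arrows are called tree arrows. All weights in the union are then divided by one number, which lies in $(0,r]$, to restore (\ref{flux}). We repeat until there is no cycle, and put
$$\Gamma:=\max_C\frac{m(C)}{1+F(C)},\qquad g:=\rho^7\Gamma ,$$
where $C$ runs over all clusters ever formed, including the singletons. Unless stated otherwise, the weights and phases of a cluster are those it had when it was formed.

For each current cluster we store the sums $\sum_{j\in C}\mu_jw_{jl}$, $0\le l\le n$. An arrow is found by maximizing this sum over $l\notin C$, and then maximizing the flux over $j\in C$. Finding and merging a cycle of length $r$ takes $O(rn)$ operations, apart from the new terms of $F$, and each pair contributes a new term at most once. The numbers $r-1$ add up to at most $n-1$, so the total is $O(n^2)$.

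{\em Step 1: the weights.} We claim that, for every cluster $C$ and every vector $\pi\ge0$ on $C$ with $\pi^T(I-W_{CC})\ge0$,
\begin{equation}\label{spread}
\max_{j\in C}\pi_j/\mu_j\le n^{2(|C|-1)}\min_{j\in C}\pi_j/\mu_j .
\end{equation}
This is trivial for singletons. Let $C$ be merged from $C_1,\ldots,C_r$, and use the weights before the division. The restriction of $\pi$ to $C_s$ satisfies the hypothesis for $C_s$. Summing $\pi_l\ge\sum_{j\in C}\pi_jw_{jl}$ over $l\in C_{s+1}$ gives the middle inequality in
$$\max_{C_{s+1}}\frac{\pi_j}{\mu_j}\ \ge\sum_{j\in C_{s+1},\,l\notin C_{s+1}}\pi_jw_{jl}\ \ge\sum_{j\in C_s,\,l\in C_{s+1}}\pi_jw_{jl}\ \ge\ n^{-2}\min_{C_s}\frac{\pi_j}{\mu_j}.$$
Go along the cycle from the part containing the maximum to the part containing the minimum. By induction we lose at most the factor $n^{2(r-1)}\prod_sn^{2(|C_s|-1)}$, which proves (\ref{spread}).

Now fix $i\in C$, and let $\pi^T\ge0$ be row $i$ of $(I-W_{CC})^{-1}$. Then
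$$\sum_{j\in C,\,l\notin C}\pi_jw_{jl}=\pi^T(I-W_{CC})e=1 .$$
By (\ref{flux}), a weighted mean of the ratios $\pi_j/\mu_j$ equals $1$. Hence
\begin{equation}\label{pi}
n^{-2(|C|-1)}\mu_j\le\pi_j\le n^{2(|C|-1)}\mu_j,\qquad j\in C .
\end{equation}

{\em Step 2: $\Gamma\le2\rho^2\gamma^2$.} Put $y_j:=\pi_j\bar\varphi_j$ on $C$ and $y_j:=0$ elsewhere. For $l\in C$,
$$(y^TM)_l=\delta_{il}\bar\varphi_l+\sum_{j\in C}\pi_jw_{jl}(\bar\varphi_l-\sigma_{jl}\bar\varphi_j),$$
and the moduli of the other entries of $y^TM$ add up to at most $1$. Let $P:=\|y\|_1\ge\pi_i\ge1$. By the Cauchy--Schwarz inequality and (\ref{pi}),
$$P\le\gamma\|y^TM\|_1\le\gamma\left(2+\sqrt{P\rho F(C)}\right)\le\gamma\sqrt P\,\sqrt{(4+\rho)(1+F(C))}.$$
Since $m(C)\le\rho P$ and $4\le\rho$, the claim follows. Thus $g\le2\rho^9\gamma^2\le n^{20n}\gamma^2$.

{\em Step 3: $\gamma\le\rho^7\Gamma$.} Choose $x$ with $\|x\|=1$ and $\|Mx\|=\nu:=1/\gamma$. Put $x_0:=0$ and $u_j:=1-|x_j|^2\ge0$. Expanding the squares, we get for $j\in N$
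$$\sum_{l=0}^nw_{jl}|x_j-\sigma_{jl}x_l|^2=u_j-\sum_{l=0}^nw_{jl}u_l+2\,{\rm Re}\big(\bar x_j(Mx)_j\big).$$
Multiply by $\pi_j$ and sum over $j\in C$. For every cluster $C$ and every $i\in C$ this gives
\begin{equation}\label{energy}
\sum_{j,l\in C}\pi_jw_{jl}|x_j-\sigma_{jl}x_l|^2+\sum_{j\in C,\,l\notin C}\pi_jw_{jl}u_l\le u_i+2\nu\rho\,m(C).
\end{equation}
Let $\eta:=4\rho\nu\Gamma$. If $C$ is active, then $m(C)\le2\Gamma$. So, by (\ref{pi}) and (\ref{energy}), the end $l$ of its arrow satisfies
\begin{equation}\label{step}
u_l\le n^{2|C|}(u_i+\eta)\qquad\mbox{for all }i\in C .
\end{equation}

Start from an index at which $u$ vanishes, and follow the arrows of the final partition. We arrive either at $0$ or in an inactive cluster $C$. In the second case we can go on to any $j\in C$. To do so, take the smallest cluster that contains $j$ and the present index, follow the arrows of its parts until the part containing $j$ is entered, and repeat inside that part. All clusters whose arrows are used are active and pairwise disjoint. Hence (\ref{step}) gives $u\le n\rho\eta$ at the index reached.

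If $n\rho\eta>1/2$, then $\gamma<8n\rho^2\Gamma\le\rho^7\Gamma$. So assume that $n\rho\eta\le1/2$. Since $u_0=1$, we have arrived in an inactive cluster $C$, and $|x_j|^2\ge1/2$ on $C$. With the weights of $C$, put
$$\mathcal E:=\sum_{j,l\in C}\mu_jw_{jl}|x_j-\sigma_{jl}x_l|^2 .$$
As $F(C)>1$ and $m(C)\le2\Gamma F(C)$, (\ref{pi}) and (\ref{energy}) give
\begin{equation}\label{E}
\mathcal E\le\rho\big(n\rho\eta+2\nu\rho\,m(C)\big)\le8n\rho^3\nu\Gamma F(C).
\end{equation}

Let $j\ne l$ be in $C$, and let $C'$ be the smallest cluster containing both. The tree arrows inside $C'$ form a spanning tree of $C'$. Just before the division that completes $C'$, the pair $(j,l)$ has flux at most $1$. At that moment every tree arrow inside $C'$ has flux at least $n^{-2}n^{-(n-1)}\ge1/\rho$, because each earlier merger divided it by at most $r\le n^{r-1}$. Later mergers do not change the ratios of these fluxes.

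Put $\xi_i:=x_i/\varphi_i$. On a tree arrow $(i,i')$ we have $|\xi_i-\xi_{i'}|=|x_i-\sigma_{ii'}x_{i'}|$. Also,
$$|x_l|\,|\varphi_j-\sigma_{jl}\varphi_l|\le|\xi_l-\xi_j|+|x_j-\sigma_{jl}x_l| .$$
Expand $\xi_l-\xi_j$ along the tree, so that the right side has at most $n$ terms. By the Cauchy--Schwarz inequality,
$$\mu_jw_{jl}|\varphi_j-\sigma_{jl}\varphi_l|^2\le2n(\rho+1)\mathcal E\le4n\rho\,\mathcal E .$$
Summing over $j,l$ and using (\ref{E}), we obtain $F(C)\le32n^4\rho^4\nu\Gamma F(C)$. Therefore $\gamma\le32n^4\rho^4\Gamma\le\rho^7\Gamma$. $\Box$

\medskip
{\em Proof of Theorem \ref{block}:} The matrix $M$ is SDD with unit diagonal, so all principal submatrices of $M$ and $B$ are nonsingular. Let $\gamma:=\|M^{-1}\|$. Let $T$ be the $i$-th interval, $S$ the union of the earlier ones, and $H$ the inverse of the principal submatrix of $B$ on $S\cup T$. Put $y_i:=\|H\|$ and $y_0:=0$.

Since $v$ is nondecreasing, $\|V_{SS}YV_{TT}^{-1}\|\le\|Y\|$ for every matrix $Y$ indexed by $S\times T$. As $B=VMV^{-1}$, Lemma \ref{sdd} yields
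\begin{equation}\label{three}
\|B_{SS}^{-1}B_{ST}\|\le1,\qquad\|H_{ST}\|\le2\gamma,\qquad\|B_{ST}B_{TT}^{-1}\|\le2\gamma .
\end{equation}
The blocks of $H$ satisfy
$$H_{TT}=B_{TT}^{-1}(I-B_{TS}H_{ST}),\qquad H_{TS}=-H_{TT}B_{TS}B_{SS}^{-1},$$
$$[\,H_{SS}\;\;H_{ST}\,]=[\,B_{SS}^{-1}\;\;0\,]-B_{SS}^{-1}B_{ST}\,[\,H_{TS}\;\;H_{TT}\,].$$
Hence $y_i\le y_{i-1}+\|B_i^{-1}\|(1+2ag)(1+ay_{i-1})$, that is,
$$1+ay_i\le(1+ay_{i-1})\big(1+a(1+2ag)\|B_i^{-1}\|\big).$$
Since $\|A^{-1}\|\le y_q\|D^{-1}\|$, this proves (\ref{new}).

If $A$ is unit lower triangular, then $B_{ST}=0$ and $H_{ST}=0$ in the original numbering, so the same argument works with $g=0$. Moreover $B_i^{-1}$ is then a submatrix of $A^{-1}$, which gives the last assertion of the theorem.

It remains to prove (\ref{acc}), with $g$ from Lemma \ref{cluster}. Write $\kappa=\kappa(A)$. We have $\|B^{-1}\|=\|A^{-1}D\|\le\kappa$ and $(M^{-1})_{jj}=(B^{-1})_{jj}=(A^{-1})_{jj}a_{jj}$. So Lemma \ref{sdd} gives
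$$\gamma\le n\kappa,\qquad\|D^{-1}\|\le2\|A^{-1}\|,\qquad1\le a\le2\kappa .$$
The first inequality of (\ref{three}) also holds for the initial interval $S\cup T$ and its complement. Thus (\ref{sub}) gives $\|H\|\le2\|B^{-1}\|\le2\kappa$. From $B_{TT}^{-1}=H_{TT}+H_{TS}B_{ST}B_{TT}^{-1}$ and (\ref{three}) we get
$$\|B_i^{-1}\|\le2\kappa(1+2\gamma)\le6n\kappa^2 .$$
Finally, $g\le n^{20n+2}\kappa^2$. Each factor in (\ref{new}) is therefore at most $61n^{20n+3}\kappa^6\le n^{25n}\kappa^6$, and (\ref{acc}) follows. $\Box$

\medskip
{\em Proof of the upper bound in Theorem \ref{main}:} A $k\times k$ matrix with nonzero principal minors is inverted by recursive block elimination in $O(k^{\omega+\varepsilon})$ operations \cite{BCS}. For $p\le6$ we invert $A$. For $p\ge7$ we use (\ref{new}) with $q=\lfloor(p-1)/6\rfloor\ge p/12$ intervals of length at most $\lceil n/q\rceil$. This has degree $p$ by (\ref{acc}), and takes $O(n^2+p(n/p)^{\omega+\varepsilon})$ operations. For a Nekrasov matrix, $v$ is computed from (\ref{v}). For a general $H$-matrix it is a free parameter, and $v>0$, $\langle A\rangle v>0$ are checked in $O(n^2)$ operations. $\Box$

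\section{Lower bounds for the cost}

Along with the lower bound in (\ref{curve}), we will prove that for positive definite matrices no loss of accuracy lowers the exponent of the cost.

\begin{theorem}\label{pd}
Every scheme for the real symmetric positive definite matrices of order $n\ge3$, however inaccurate, has cost at least $\lfloor n/3\rfloor^\omega/24$.
\end{theorem}

The solutions of a system need not depend smoothly on the data. We replace them by minimizers of a penalty function, which do, and whose second derivative has low rank. Counting the products in a gradient and in a second-order expansion goes back to Strassen and to Baur and Strassen (see \cite{BS,BCS}). Bounding derivatives by counting points on level sets is a standard device of tame geometry \cite{YC}.

Let $Q:=[0,1]^d$. By the degree of a rational function we mean the larger of the degrees of its numerator and denominator. The function is defined where the denominator is not zero.

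\begin{lm}\label{bezout}
Let $G:\mathbb R^d\times\mathbb R^m\to\mathbb R^m$ be a polynomial map of degree at most $3$, and let $f(x,y)$ be a rational function of degree at most $b$, $b\ge1$. Let $\mathcal Z$ be the set where $G=0$, $\det G_y\ne0$ and $f$ is defined. On $\mathcal Z$ regard $y$, and hence $f$, locally as functions of $x$. For $\delta,\lambda>0$ and $i\le d$, the set of $x\in Q$ above which there is a point of $\mathcal Z$ with $|f|\le\delta$ and $|\partial_if|>\lambda\delta$ has measure at most $2\cdot3^mb/\lambda$.
\end{lm}

{\em Proof:} The set is semialgebraic, hence measurable. Fix all coordinates of $x$ except $x_i$. The points of $\mathcal Z$ above this line at which $\partial_if\ne0$ form disjoint arcs, parametrized by $x_i$, on which $f$ is strictly monotone. Write $f=f_1/f_2$. A point of these arcs with $f=s$ is a nonsingular solution of the $m+1$ equations $G=0$, $f_1-sf_2=0$ in $(x_i,y)$. By B\'ezout's inequality there are at most $3^mb$ such solutions. Changing variables on each arc, we see that the integral of $|\partial_if|\,dx_i$ over the part where $|f|\le\delta$ is at most $2\delta\cdot3^mb$. This gives the bound on each line, and Fubini's theorem completes the proof. $\Box$

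\begin{lm}\label{key}
Consider a system of cost $\ell$ in the unknowns $(x,y)\in\mathbb R^d\times\mathbb R^m$, and an open set $\Omega\subset\mathbb R^d\times\mathbb R^m$. Suppose that no solution with $x\in Q$ lies on the boundary of $\Omega$, and that the set of $x\in Q$ having a solution in $\Omega$ has measure greater than $\mu>0$. Let $\mathcal R$ be a finite set of rational functions of $(x,y)$, and let $\delta>0$. Then there are $x^*\in Q$ and a smooth map $y(x)$ near $x^*$, with $(x^*,y(x^*))\in\Omega$, such that:
\begin{itemize}
\item[(i)] the bilinear map $(\xi,\zeta)\mapsto\partial_\xi\partial_\zeta\,y(x^*)$ has rank at most $6\ell$;
\item[(ii)] if $f\in\mathcal R$ is defined at $(x^*,y(x^*))$ and $|f|\le\delta$ there, then all second partial derivatives of $f(x,y(x))$ at $x^*$ have modulus at most $\Lambda\delta$.
\end{itemize}
The number $\Lambda$ depends only on $d$, $m$, $\mu$ and the number and degrees of the functions in $\mathcal R$.
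\end{lm}

{\em Proof:} Let $r_s:=a_sb_s-c_s$ be the residuals of the equations. Choose $R$ so large that the set $X$ of those $x\in Q$ which have a solution in $\Omega$ with $\|y\|_2\le R$ has measure greater than $\mu$. For $x\in X$, $\|y_0\|_2\le1$ and $\theta>0$, minimize
$$\|y-y_0\|_2^2+\theta\sum_sr_s(x,y)^2$$
over all $y$ with $(x,y)\in\overline\Omega$. The minimum is attained and is at most $(R+1)^2$. So a minimizer satisfies $\|y\|_2\le R+2$ and $\sum_sr_s^2\le(R+1)^2/\theta$.

On the compact part of the boundary of $\Omega$ where $x\in Q$ and $\|y\|_2\le R+2$, the function $\sum_sr_s^2$ is bounded away from zero. Hence we can fix $\theta$ so large that all these minimizers lie in $\Omega$. They are then zeros of the cubic map
$$G(x,y):=y-y_0+\theta\sum_s\big(r_sa_s\nabla_yb_s+r_sb_s\nabla_ya_s-r_s\nabla_yc_s\big),$$
in which the gradients are constant vectors.

By Sard's theorem, for every $x$ and almost every $y_0$, all zeros of $G(x,\cdot)$ have $\det G_y\ne0$. By Fubini's theorem we can fix $y_0$ so that this holds for almost every $x$.

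Let $b\ge1$ bound the degrees in $\mathcal R$. Apply Lemma \ref{bezout} to every $f\in\mathcal R$ and every $i$. Next adjoin unknowns $y^{(i)}\in\mathbb R^m$ and the equations $G_yy^{(i)}+G_{x_i}=0$, which say that $y^{(i)}=\partial_iy$. The enlarged map has degree at most $3$, and its Jacobian determinant in $(y,y^{(i)})$ is $(\det G_y)^2$. The derivative $\partial_if$ is a rational function of $(x,y,y^{(i)})$ of degree at most $2b$. Apply Lemma \ref{bezout} to this function in every direction $j$, with $\lambda\delta$ in place of $\delta$.

The exceptional sets have total measure at most $6|\mathcal R|d^29^mb/\lambda$. Choose $\lambda$ so that this number is less than $\mu$. Take $x^*\in X$ outside these sets and outside the null set above, and let $y(x)$ be the implicit function of $G=0$ through a minimizer above $x^*$. At that point, $|f|\le\delta$ implies $|\partial_if|\le\lambda\delta$, and then $|\partial_j\partial_if|\le\lambda^2\delta$. This is (ii), with $\Lambda=\lambda^2$.

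For (i), apply $\partial_\xi\partial_\zeta$ to $G(x,y(x))=0$. By the product rule, $G_y\,\partial_\xi\partial_\zeta y$ at $x^*$ is a linear combination, with fixed vector coefficients, of the products
$$\partial_\xi a_s\,\partial_\zeta b_s,\qquad\partial_\xi r_s\,\partial_\zeta a_s,\qquad\partial_\xi r_s\,\partial_\zeta b_s$$
and of the same products with $\xi$ and $\zeta$ exchanged. All derivatives are taken along the graph of $y(x)$. Each of these $6\ell$ products is a linear form in $\xi$ times a linear form in $\zeta$, and $G_y$ is nonsingular. $\Box$

\medskip
To get the dependence on $p$, we place $17p$ independent matrix products in one triangular matrix. A scheme of degree $p$ need not verify any of them. We will see, however, that it must force the errors in $p$ of them to be close to matrices of low rank, and that this is already expensive.

\medskip
{\em Proof of the lower bound in Theorem \ref{main}:} Take a scheme of degree $p$ and cost $\ell$, consisting of $\nu$ systems. We may assume that they have the same number of unknowns.

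{\em Step 1: the quadratic term.} Consider a system that certifies some $\beta$ for $I$. If $3\ell<n(n-1)/2$, there is a real strictly lower triangular $H\ne0$ along which all its $3\ell$ affine functions are constant. Then the same $\beta$ is certified for $I+sH$ for all real $s$. But $(I+sH)^{-1}$ is a nonconstant polynomial in $s$, and so is unbounded. Hence $\ell\ge n(n-1)/6$.

If $n\le68p$, then $p(n/p)^\omega=O(n)$ and we are done. Otherwise put
$$q:=17p,\qquad k:=\lfloor n/(4q+1)\rfloor\ge n/(138p).$$
It suffices to prove that $\ell+1\ge pk^\omega/54$.

{\em Step 2: the matrices.} Let $\tau\ge1$, let $X_i,Y_i,Z_i\in\mathbb R^{k,k}$ for $i=1,\ldots,q$, and put $\Delta_i:=Z_i-X_iY_i$. Consider vectors made of blocks of length $k$, in the order $u_0$ and then $s_i,t_i,w_i,u_i$ for $i=1,\ldots,q$. Let $T$ be the matrix that maps such a vector to the vector with blocks $u_0$ and
$$s_i-Y_iu_{i-1},\qquad t_i-Z_iu_{i-1}+X_is_i,\qquad w_i-X_i^Tt_i,$$
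$$u_i-u_{i-1}-\tau\,(Z_i^Tt_i-Y_i^Tw_i).$$
Complete $T$ to order $n$ by an identity block. It is real unit lower triangular, so $T\in\mathcal C$. For fixed $\tau$, its entries are affine in the $X_i,Y_i,Z_i$.

If all blocks of the image except the first vanish, then $t_i=\Delta_iu_{i-1}$ and $u_i=(I+\tau\Delta_i^T\Delta_i)u_{i-1}$. So the product of these $q$ factors is a $k\times k$ submatrix of $T^{-1}$, and
\begin{equation}\label{det}
\prod_{i=1}^q\det(I+\tau\Delta_i^T\Delta_i)\le\|T^{-1}\|^k .
\end{equation}

Now let the entries of all $X_i,Y_i$ lie in $[0,1]$, let all $\Delta_i=0$, and let the image have norm at most $1$. Substituting for $s_i$ cancels $u_{i-1}$ in the equation for $t_i$. So $t_i$ and $w_i$ are $O(1)$, and then $u_i$ and $s_i$ are $O(\tau)$, with constants depending only on $n$. Thus $\|T\|$ and $\|T^{-1}\|$ are $O(\tau)$, and the scheme certifies for $T$ some
$$\beta\le K\|T\|^{p-1}\|T^{-1}\|^p=O(\tau^{2p-1}).$$
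For large $\tau$ this is at most $\tau^{2p}/2$.

{\em Step 3: use of Lemma \ref{key}.} Fix a large $\tau$. Substitute $T$ for $A$ in each system, and add the equation $\sigma^2=\tau^{2p}/2-\beta$ with a new unknown $\sigma$. Let $x$ consist of the entries of all $X_i,Y_i$, and let $y$ consist of the other unknowns, including the $Z_i$. By Step 2, one of the systems is solvable for a set of $x\in Q$ of measure at least $1/\nu$. All its solutions lie in the open set
$$\Omega:=\{(x,y):\ \|T^{-1}\|<\tau^{2p}\}.$$

Let $\mathcal R$ consist of the entries of the Schur complements of all square submatrices in all $\Delta_i$, the empty submatrix included. Up to sign, each entry is a minor of order $r+1$ divided by the minor of order $r$ that it borders. Apply Lemma \ref{key} with $\mu=1/(2\nu)$ and $\delta:=\tau^{-1/4}$. The number $\Lambda$ does not depend on $\tau$.

{\em Step 4: low rank.} At the point $(x^*,y(x^*))$ choose in each $\Delta_i$ a square submatrix, the pivot, that maximizes $\delta^{-r}|\det|$, where $r$ is its order and the empty determinant is $1$. This is a form of the maximal volume principle \cite{GT}. Let $r_i$ be the order of the pivot. By maximality its determinant has modulus at least $\delta^{r_i}$, and all entries of its Schur complement $S_i$ have modulus at most $\delta$.

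By the Cauchy--Binet formula, $\det(I+\tau\Delta_i^T\Delta_i)$ is the sum of $\tau^r\det^2$ over all square submatrices of $\Delta_i$. It is therefore at least $\tau^{r_i}\delta^{2r_i}=\tau^{r_i/2}$. Since the point lies in $\Omega$, (\ref{det}) gives $\sum_ir_i<4pk$. So fewer than $16p$ indices have $r_i>k/4$. Select $p$ indices with $r_i\le k/4$, and put $k_i:=k-r_i$.

{\em Step 5: the products.} For a selected index, which we omit from the notation, reorder the rows and columns so that the pivot is the block $\Delta_{11}$. Put
$$P:=[\,-\Delta_{21}\Delta_{11}^{-1}\;\;\;I\,],\qquad
R:=\begin{bmatrix}-\Delta_{11}^{-1}\Delta_{12}\\ I\end{bmatrix},\qquad
J:=\begin{bmatrix}\Delta_{11}^{-1}&0\\0&0\end{bmatrix}.$$
Direct differentiation gives
$$\partial S=P(\partial\Delta)R,\qquad\partial P=-P(\partial\Delta)J,\qquad\partial R=-J(\partial\Delta)R.$$
Hence, along the graph of $y(x)$,
$$\partial_\xi\partial_\zeta S=P\big(\partial_\xi\partial_\zeta\Delta-(\partial_\xi\Delta)J(\partial_\zeta\Delta)-(\partial_\zeta\Delta)J(\partial_\xi\Delta)\big)R .$$

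Let $\xi$ vary only the selected $X_i$, and only in the rows that do not meet the pivot. It is then a list of $k_i\times k$ matrices $\xi_i$. Likewise let $\zeta$ vary only the selected $Y_i$ in the columns that do not meet the pivot, so that it is a list of $k\times k_i$ matrices $\zeta_i$. Then $P_i(\partial_\xi X_i)(\partial_\zeta Y_i)R_i=\xi_i\zeta_i$, and at $x^*$
\begin{equation}\label{id}
\begin{split}
\xi_i\zeta_i+\partial_\xi\partial_\zeta S_i={}&P_i(\partial_\xi\partial_\zeta Z_i)R_i\\
&-P_i(\partial_\xi\Delta_i)J_i(\partial_\zeta\Delta_i)R_i-P_i(\partial_\zeta\Delta_i)J_i(\partial_\xi\Delta_i)R_i .
\end{split}
\end{equation}

By Lemma \ref{key}(i), the first terms on the right, for all selected $i$ together, form a bilinear map of rank at most $6(\ell+1)$. As $J_i$ has rank $r_i$, the second term is a restriction of $\langle k_i,r_i,k_i\rangle$. So is the third, as one sees by transposing it. By Lemma \ref{key}(ii), the coefficients of $\partial_\xi\partial_\zeta S_i$ are at most $\Lambda\tau^{-1/4}$ in modulus.

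Let $\tau\to\infty$ along a sequence on which the list of selected $r_i$ is constant. By (\ref{id}), the map $\bigoplus_i\langle k_i,k,k_i\rangle$ is a limit of restrictions of
$$\langle6(\ell+1)\rangle\oplus\bigoplus_i\big(\langle k_i,r_i,k_i\rangle\oplus\langle k_i,r_i,k_i\rangle\big).$$
Apply Theorem \ref{spec}. Since $r_i\le k/4$, $\alpha_1+\alpha_3\le2$ and $\alpha_2\ge2/3$,
$$6(\ell+1)\ge\sum_ik_i^{\alpha_1+\alpha_3}\big(k^{\alpha_2}-2r_i^{\alpha_2}\big)
\ge p\cdot\frac9{16}\big(1-2\cdot4^{-2/3}\big)k^\omega\ge\frac{pk^\omega}9 .$$
This completes the proof of Theorem \ref{main}. $\Box$

\medskip
{\em Proof of Theorem \ref{pd}:} Let the scheme have cost $\ell$ and consist of $\nu$ systems. If $3\ell<n(n+1)/2$, then, as in Step 1, one $\beta$ is certified along a whole line $I+sH$ with $H\ne0$ symmetric. This is impossible, because the line contains positive definite matrices arbitrarily close to a singular one. So $\ell\ge n^2/6$.

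Let $k:=\lfloor n/3\rfloor$. For $X,Y\in\mathbb R^{k,k}$ and a symmetric $Z\in\mathbb R^{2k,2k}$ put
$$W:=[\,X^T\;\;Y\,],\qquad A:=\begin{bmatrix}I&W\\W^T&Z\end{bmatrix},\qquad\Delta:=Z-W^TW,$$
and complete $A$ to order $n$ by an identity block. Then $A$ is positive definite if and only if $\Delta$ is. The upper right block of $\Delta$ is $Z_{12}-XY$.

Fix $\delta>0$, and let $x$ consist of the entries of $X$ and $Y$. Add to each system $2k^2+1$ equations expressing ${\rm tr}\,\Delta=\delta/2$, and the equation $\sigma^2=\beta_0-\beta$. For every $x\in Q$, the choice $\Delta=\delta I/(4k)$ extends to a solution of some system once the constant $\beta_0$ is large enough. So we can fix $\beta_0$ for which one system has a solution with $A$ positive definite for a set of $x\in Q$ of measure greater than $1/(2\nu)$.

Let $\Omega$ be the open set where $A$ is positive definite, $\|A^{-1}\|<\beta_0+1$ and ${\rm tr}\,\Delta<\delta$. On $\overline\Omega$ the inverse is bounded, so $A$ is still positive definite. Every solution with $A$ positive definite has $\|A^{-1}\|\le\beta\le\beta_0$, and so lies in $\Omega$. Thus Lemma \ref{key} applies, with $\mathcal R$ the set of entries of $Z_{12}-XY$ and with $\Lambda$ independent of $\delta$.

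On $\Omega$ all entries of $\Delta$ have modulus at most $\delta$. Let $\xi$ vary $X$ and let $\zeta$ vary $Y$. The lemma shows that the coefficients of $\langle k,k,k\rangle$ are within $\Lambda\delta$ of those of a map of rank at most $6(\ell+2k^2+2)$. Letting $\delta\to0$, we get $k^\omega\le6(\ell+2k^2+2)$ from Theorem \ref{spec}. Since $2k^2+2\le4n^2/9\le3\ell$, it follows that $k^\omega\le24\ell$. $\Box$

\section{Numerical examples}

Let $n\ge4$ be even, and let $J$ be the matrix of order $n/2$ with ones on the first subdiagonal and zeros elsewhere. For $t>0$ consider the Nekrasov matrix
$$A_t:=I+t\,J\otimes\begin{bmatrix}1&1\\-1&-1\end{bmatrix}.$$
The second term has square zero. Hence $\|A_t\|=\|A_t^{-1}\|=1+2t$, while
$$\|\langle A_t\rangle^{-1}\|=\max_iz_i(A_t)=\sum_{j=0}^{n/2-1}(2t)^j .$$
A bound that depends only on the moduli must also be valid for $\langle A_t\rangle$, so it is at least this sum. Letting $t\to\infty$, we see that its degree is at least $n/4$, as claimed in the Introduction.

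For $n=64$ and $t=4.5$, the bound (\ref{new}) with equal blocks and $g=0$ is $(101^q-1)/10$ for $q=2,4,8$. The values are:

\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
exact $\|A_t^{-1}\|$ & (\ref{new}), $q=2$ & (\ref{new}), $q=4$ & (\ref{new}), $q=8$ & (\ref{old})\\\hline
$10$ & $1020$ & $1.04\cdot10^7$ & $1.08\cdot10^{15}$ & $4.29\cdot10^{29}$\\\hline
\end{tabular}
\end{center}

The choice $q\approx\sqrt n$, here $q=8$, takes $O(n^2)$ operations even with ordinary Gaussian elimination. Each doubling of the block size roughly halves the number of digits by which the bound is too large. By Theorem \ref{main}, when the blocks are inverted by fast multiplication, this exchange between cost and degree is the best possible up to a factor $n^{o(1)}$ in the cost.

For matrices that are not triangular, the constants in Lemma \ref{cluster} and in (\ref{acc}) are far too large for numerical use. They serve only to establish the degree. Any smaller valid $g$ may be used in (\ref{new}), and we do not determine the best constant $K$.

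\begin{thebibliography}{99}

\bibitem{And} R. Andrews, On matrix multiplication and polynomial identity testing, arXiv:2208.01078 (2022).

\bibitem{BS} W. Baur, V. Strassen, The complexity of partial derivatives, Theoret. Comput. Sci. 22 (1983) 317--330.

\bibitem{BCS} P. B\"urgisser, M. Clausen, M.A. Shokrollahi, Algebraic Complexity Theory, Springer, 1997.

\bibitem{BKL} P. B\"urgisser, M. Karpinski, T. Lickteig, On randomized semi-algebraic test complexity, J. Complexity 9 (1993) 231--251.

\bibitem{Chen} X. Chen, Deterministic verification and computation of real matrix products have the same arithmetic exponent, arXiv:2611.34814 (2026).

\bibitem{CDDL} L. Cvetkovi\'c, P.-F. Dai, K. Doroslova\v cki, Y.-T. Li, Infinity norm bounds for the inverse of Nekrasov matrices, Appl. Math. Comput. 219 (2013) 5020--5024; arXiv:1112.5868.

\bibitem{CKD} L. Cvetkovi\'c, V. Kosti\'c, K. Doroslova\v cki, Max-norm bounds for the inverse of $S$-Nekrasov matrices, Appl. Math. Comput. 218 (2012) 9498--9503.

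\bibitem{DDM} J. Demmel, B. Diament, G. Malajovich, On the complexity of computing error bounds, Found. Comput. Math. 1 (2001) 101--125.

\bibitem{Dix} J.D. Dixon, Estimating extremal eigenvalues and condition numbers of matrices, SIAM J. Numer. Anal. 20 (1983) 812--814.

\bibitem{Edm} J. Edmonds, Optimum branchings, J. Res. Nat. Bur. Standards 71B (1967) 233--240.

\bibitem{FW} M.I. Freidlin, A.D. Wentzell, Random Perturbations of Dynamical Systems, Springer, 1984.

\bibitem{GT} S.A. Goreinov, E.E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, Contemp. Math. 280 (2001) 47--51.

\bibitem{Hig} N.J. Higham, A survey of condition number estimation for triangular matrices, SIAM Rev. 29 (1987) 575--596.

\bibitem{Kol} L.Yu. Kolotilina, On bounding inverses to Nekrasov matrices in the infinity norm, J. Math. Sci. 199 (2014) 432--437.

\bibitem{LPGL} C. Li, H. Pei, A. Gao, Y. Li, Improvements on the infinity norm bound for the inverse of Nekrasov matrices, arXiv:1408.5180 (2014).

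\bibitem{OAI} OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, github.com/openai/math (2026).

\bibitem{OP} H. Orera, J.M. Pe\~na, Infinity norm bounds for the inverse of Nekrasov matrices using scaling matrices, Appl. Math. Comput. 358 (2019) 119--127.

\bibitem{Rob} F. Robert, Blocs-$H$-matrices et convergence des m\'ethodes it\'eratives classiques par blocs, Linear Algebra Appl. 2 (1969) 223--265.

\bibitem{S87} V. Strassen, Relative bilinear complexity and matrix multiplication, J. Reine Angew. Math. 375/376 (1987) 406--443.

\bibitem{S88} V. Strassen, The asymptotic spectrum of tensors, J. Reine Angew. Math. 384 (1988) 102--152.

\bibitem{Varah} J.M. Varah, A lower bound for the smallest singular value of a matrix, Linear Algebra Appl. 11 (1975) 3--5.

\bibitem{YC} Y. Yomdin, G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Math. 1834, Springer, 2004.

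\end{thebibliography}

\end{document}
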